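# The Bounded Metric Spaces on Which the Sample-Split Self-Normalized Change-Point Test Keeps Its Level under ρ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Shao (2026) proposed a self-normalized change point test for object-valued time series. It can be computed in any metric space, but its theory assumes strong negative type. We determine how far this assumption can be relaxed, for bounded separable spaces and under their mixing conditions. The pivotal null limit holds for every nondegenerate stationary series if and only if all $N\times N$ distance matrices of the space have trace norm $O(N)$. When this fails, we construct a stationary, pairwise independent, $\rho$-mixing series for which the rejection probability tends to one along a subsequence. The condition holds for finite-dimensional $\ell^p$ metrics, and for the Bures–Wasserstein and affine-invariant metrics on compact sets of positive definite matrices. It fails for rotations of $\mathbb R^3$ and for the 2-Wasserstein metric on planar distributions. On suitably constructed compact spaces, the test breaks down under any prescribed mixing rate. Consistency against every fixed change is equivalent to strong negative type.

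## 1 Introduction

Many time series consist of distributions, covariance matrices, networks or rotations. Such objects often have a natural distance and no natural linear structure, so procedures that use only distances are attractive. A procedure of this kind can be run in every metric space, including those for which it has not been justified.

In this paper, we consider testing for a change in the marginal distribution. Dubey and Müller (2020) treated changes in the Fréchet mean and variance of independent objects. Jiang, Zhu and Shao (2024) allowed serial dependence by using the self-normalization of Shao and Zhang (2010). Zhang, Zhu and Shao (2026; ZZS, hereafter) combined self-normalization with sample splitting, as in Gao, Wang and Shao (2023), to obtain a test (SS-SN, hereafter) for general distributional changes. Their null limit is pivotal under weak conditions: $\rho$-mixing with no rate, and a summability condition on the dependence between pairs of observations. Related constructions appear in Ghoshal and Shao (2026) and Zhang, Kutta and Shao (2026).

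These last three papers work through Hilbert space embeddings. ZZS assume strong negative type and verify it for three object spaces, each isometric to a subset of a Hilbert space. They also list spaces that violate the assumption, without determining what the test does there. The question is not vacuous for the level, because the null hypothesis itself makes no reference to an embedding.

The main goal of this paper is to find the exact geometric condition for the level. We call a bounded separable space *uniformly traceable* if its $N\times N$ distance matrices have trace norm $O(N)$. On such a space, the null limit of ZZS holds for every nondegenerate series satisfying their mixing conditions. On every other bounded separable space, it fails for some such series. Both classes contain standard examples. In particular, the result of ZZS for the 2-Wasserstein metric on the line cannot be extended to the plane, even for distributions with three atoms.

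Conditions of this type have appeared in two places.

- For degenerate U-statistics of dependent data, summability of the kernel's expansion and positive definiteness are familiar sufficient conditions (Borisov and Volodko, 2008; Leucht and Neumann, 2013). An alternative is to assume absolute regularity (Yoshihara, 1976).
- Trace class conditions on squared distances arise in multidimensional scaling (Kroshnin, Stepanov and Trevisan, 2022; Lim and Mémoli, 2024). We borrow the word "traceable" from the latter paper. Ma and Stepanov (2024) found real projective spaces that violate such a condition.

Our sufficiency proof adapts the argument of ZZS to an indefinite factorization. The main contribution is necessity, for which we know of no precedent. Pairwise independent mixing sequences have been used before to refute limit theorems (Bradley, 1989). Here the sequence has to be built from an arbitrary family of distance matrices with large trace norm, and it has to imitate a change point.

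The rest of the paper is organized as follows. Section 2.1 gives preliminary results, Section 2.2 gives the characterization, and Section 2.3 applies it to specific spaces. Section 3 treats consistency and Section 4 concludes. Except for those in Section 2.3, the proofs are in the supplement.

Throughout, $(\mathcal X,d)$ is a bounded separable metric space and $\mathcal H$ is a separable real Hilbert space. For a matrix or operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm, the sum of the singular values. For a stationary series, $\rho(k)$ is the maximal correlation between $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge k)$. Also,
$$\alpha_{1,1}(k)=\sup_{t\ge k}\ \sup_{A,B}\,|P(X_0\in A,X_t\in B)-P(X_0\in A)P(X_t\in B)|.$$

## 2 Single Change Point Testing

### 2.1 Preliminary Result

**Definition 1.** Let
$$\tau(\mathcal X)=\sup_{N\ge1}\ \sup_{x_1,\dots,x_N\in\mathcal X}\ \frac1N\big\|\big(d(x_a,x_{a'})\big)_{a,a'\le N}\big\|_*,$$
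where points may be repeated. The space is *uniformly traceable* if $\tau(\mathcal X)<\infty$.

In a space of negative type, a distance matrix has trace zero and at most one positive eigenvalue. Hence $\tau(\mathcal X)\le2\operatorname{diam}(\mathcal X)$.

For a real matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_a\|f_a\|\max_{a'}\|g_{a'}\|$ over all factorizations $M_{aa'}=\langle f_a,g_{a'}\rangle$. We use the identity (see Lee, Shraibman and Špalek, 2008)
$$\gamma_2(M)=\max_{\|u\|=\|v\|=1}\|\operatorname{diag}(u)\,M\operatorname{diag}(v)\|_*.\tag{1}$$
For a kernel $F$ on $U\times V$, let $\gamma_2(F)$ be the supremum over its finite submatrices. The following facts are immediate.

- By (1), $\gamma_2$ is a norm, and its triangle inequality extends to series and integrals.
- A product $f(x)g(y)$ of scalar functions has norm at most $\sup|f|\sup|g|$.
- Tensor products give $\gamma_2(FF')\le\gamma_2(F)\gamma_2(F')$.
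- If $U$ and $V$ have finite partitions and $\gamma_2(F)$ is finite on each product of cells, then it is finite on $U\times V$.

**Lemma 1.** *We have $\tau(\mathcal X)\le\gamma_2(d)\le2\tau(\mathcal X)$. If $\tau(\mathcal X)<\infty$, there are bounded Borel maps $f,g:\mathcal X\to\mathcal H$ with $d(x,y)=\langle f(x),g(y)\rangle$.*

**Remark 1.** Put $\phi_\pm=(f\mp g)/\sqrt8$. Since $d$ is symmetric and vanishes on the diagonal,
$$d(x,y)=\|\phi_+(x)-\phi_+(y)\|^2-\|\phi_-(x)-\phi_-(y)\|^2.$$
Conversely, such a representation with bounded $\phi_\pm$ gives $\gamma_2(d)<\infty$. Uniform traceability therefore means that $d$ is a difference of two bounded kernels of negative type.

The next assumption is the null model of ZZS. Their moment condition is automatic in a bounded space.

**Assumption 1.** The series $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary, $\rho(k)\to0$, and $\sum_k\alpha_{1,1}(k)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

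**Lemma 2.** *Let $\{Y_t\}$ be a bounded, centered, $\mathcal H$-valued series satisfying Assumption 1. The covariance operator of $n^{-1/2}\sum_{t=1}^nY_t$ converges in trace norm to some $Q$. Moreover, $n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}Y_t$, $r\in[0,1]$, converges weakly to a Brownian motion with covariance operator $Q$.*

The weak convergence is the bounded case of Theorem 1 in ZZS, which they take from Bucchia and Wendler (2017). We recall the standard proof in Appendix A.

### 2.2 The Null Limit in a General Metric Space

Fix $b\in(0,1/2)$, and put $m=\lfloor nb\rfloor$ and $n'=n-2m$. The scores of ZZS and their centered partial sums are
$$Z_t=\sum_{s=n-m+1}^nd(X_s,X_t)-\sum_{s=1}^md(X_s,X_t),\qquad C_n(k)=\sum_{t=m+1}^k(Z_t-\bar Z),$$
where $\bar Z$ is the average over $m<t\le n-m$. Let $\Lambda_k$ be the piecewise linear tent with values $0,1,0$ at $m,k,n-m$, and let $\|e\|_n^2=n'^{-1}\sum_{t=m+1}^{n-m}e(t)^2$. In this notation, the SS-SN statistic is
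$$G_n=\max_{m<k<n-m}\frac{C_n(k)}{\|C_n-C_n(k)\Lambda_k\|_n}.$$
We set $0/0=0$ and read other ratios with zero denominator as $\pm\infty$.

For a continuous $z$ on $[0,1]$ with $z(0)=z(1)=0$, define
$$\Psi(z)=\sup_{0<r<1}\frac{z(r)}{\|z-z(r)\Lambda^r\|_{L^2}},$$
where $\Lambda^r$ is the tent with values $0,1,0$ at $0,r,1$. The pivotal limit $G$ of ZZS is $\Psi$ evaluated at a standard Brownian bridge.

Let $P_0$ be the marginal law of a stationary series, and let
$$h(x,y)=d(x,y)-\int d(x,\cdot)\,dP_0-\int d(\cdot,y)\,dP_0+\iint d\,dP_0\,dP_0.$$
We call the series *nondegenerate* if, for an independent copy $\{\tilde X_t\}$,
$$\liminf_{n\to\infty}\ n^{-2}\,\mathbb E\Big\{\sum_{s,t=1}^nh(X_s,\tilde X_t)\Big\}^2>0.\tag{2}$$
In the setting of ZZS, this says that the long run covariance operator is nonzero, which their proof also uses.

For a pairwise independent series, the expression in (2) equals $\iint h^2\,dP_0\,dP_0$. This is positive unless $P_0$ is a point mass, because $h$ is continuous and $2h(x,y)-h(x,x)-h(y,y)=2d(x,y)$.

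**Theorem 1.** *Let $(\mathcal X,d)$ be bounded and separable, and fix $b\in(0,1/2)$.*

*(i) If $\tau(\mathcal X)<\infty$, then $G_n\to G$ in distribution for every nondegenerate series satisfying Assumption 1.*

*(ii) If $\tau(\mathcal X)=\infty$, then for every $\epsilon\in(0,1)$ there is a nondegenerate series satisfying Assumption 1 such that*

- *the observations are pairwise independent,*
- *$\rho(1)\le\epsilon$, and*
- *$G_{n_j}\to\infty$ in probability along some sequence $n_j\to\infty$.*

*In particular, $\limsup_nP(G_n>c)=1$ for every critical value $c$.*

**Remark 2.** The construction starts from a distance matrix with large trace norm. It correlates distant observations very slightly along each eigenvector, with the sign of the eigenvalue. The mixing coefficient responds only to the largest of these correlations. The mean distance responds to their sum, weighted by the absolute eigenvalues. The lags are chosen so that the mean of $C_n$ is nearly a tent. A rare event reverses the correlations and restores exact pairwise independence.

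The series in Theorem 1(ii) may mix slowly, as Assumption 1 permits. The next result shows that no mixing rate makes the test valid on all compact spaces. It also covers every diverging threshold allowed by Assumption 2 of ZZS.

**Theorem 2.** *Fix $b\in(0,1/2)$, a positive sequence $\{r_k\}$, and thresholds $K_n=o(\sqrt n)$. There exist a compact metric space and a nondegenerate series in it satisfying Assumption 1, such that $\rho(k)\le r_k$ for all $k\geq1$ and*
$$\limsup_{n\to\infty}P(G_n>K_n)=1.$$

By the Banach–Mazur theorem, the space can be taken to be a compact set of continuous functions on $[0,1]$ with the supremum metric.

### 2.3 Uniform traceability of some metric spaces

ZZS note that $\mathbb R^q$ with the $\ell^p$ metric is not of negative type when $3\le q\le\infty$ and $2<p\le\infty$. Items 1 and 3 below settle the null limit on the unit balls of all these spaces: it holds exactly when $q<\infty$.

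**Theorem 3.** *The following spaces are uniformly traceable.*

1. *Bounded subsets of $\mathbb R^q$, $q<\infty$, with the $\ell^p$ metric, $1\le p\le\infty$.*
2. *Compact subsets of an open set $\Omega\subset\mathbb R^q$, with a metric $d$ on $\Omega$ such that $d^2\in C^\infty(\Omega\times\Omega)$ and $d(x,y)/\|x-y\|$ is bounded away from zero on compact sets. Examples are compact sets of positive definite matrices with the Bures–Wasserstein or affine-invariant metric,*
$$\{\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}\}^{1/2}\quad\text{or}\quad\|\log(A^{-1/2}BA^{-1/2})\|_F.$$

*The following spaces are not uniformly traceable.*

3. *The finitely supported sequences in the unit ball of $\ell^p$, $2<p\le\infty$.*
4. *The rotation group $SO(3)$ with the geodesic metric.*
5. *The $4\times4$ positive definite matrices of trace one, with the Bures–Wasserstein metric.*
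6. *The uniform distributions on three points of a planar disc, with the 2-Wasserstein metric.*

*Proof.* By Lemma 1, it suffices to decide whether $\gamma_2(d)$ is finite.

**Item 1.** For $p\le2$, the metric is of negative type.

For $2<p<\infty$, the function $e^{-|u|^p}$ lies in the Sobolev space $H^2(\mathbb R)$. It therefore equals $\int\cos(\xi u)\varphi(\xi)\,d\xi$ for an even $\varphi$ with $\int(1+|\xi|)|\varphi(\xi)|\,d\xi<\infty$. Integrating $1-e^{-\|tv\|_p^p}$ against $t^{-2}dt$ on $(0,\infty)$ gives the signed Lévy representation (cf. Koldobsky, 1992)
$$\|v\|_p=c_p\int_{\mathbb R^q}|\langle\xi,v\rangle|\prod_i\varphi(\xi_i)\,d\xi.$$
The real line is of negative type, so $|\langle\xi,x-y\rangle|$ has $\gamma_2$ norm $O(\|\xi\|)$ on a bounded set. Hence $\gamma_2(d)<\infty$.

For $p=\infty$, let $l_1,\dots,l_{2q}$ be the coordinate functionals and their negatives. Put
$$z_i^j=\lfloor2^jl_i(x)\rfloor-\lfloor2^jl_i(y)\rfloor,\qquad M_j=\max_iz_i^j.$$
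Then $d=M_0+\sum_{j\ge0}2^{-j-1}(M_{j+1}-2M_j)$, and $M_0$ is constant on products of cells of a finite partition.

The difference $M_{j+1}-2M_j$ lies in $\{-1,0,1\}$. It is therefore a fixed polynomial in the indicators of $z_i^{j+1}>2z_{i'}^j$ and $z_i^{j+1}<2z_{i'}^j$. Each indicator has the form $\mathbf 1\{u(x)>u(y)\}$, where $u$ takes nonnegative integer values with $O(j+1)$ binary digits. Splitting according to the first differing digit writes it as a sum of $O(j+1)$ kernels of norm at most one. Thus $\gamma_2(M_{j+1}-2M_j)$ grows at most polynomially in $j$, and the series converges.

**Item 2.** Suppose $F(x,v)$ is supported in a fixed compact set of $v$, with $v$-derivatives up to order $q+1$ bounded uniformly in $x$. Its Fourier transform in $v$ is then $O((1+\|\xi\|)^{-q-1})$ uniformly in $x$. Fourier inversion shows that $F(x,\lambda(y-x))$ has $\gamma_2$ norm bounded uniformly in $\lambda$.

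Let $\chi$ be smooth, equal to one near the origin, and supported in a sufficiently small ball. Put $\psi(v)=\chi(v)-\chi(2v)$, and let $\zeta\in C_c^\infty(\Omega)$ equal one on $\mathcal X$. On $\mathcal X\times\mathcal X$,
$$d(x,y)=d(x,y)\{1-\chi(y-x)\}\zeta(y)+\sum_{j\ge0}2^{-j}F_j(x,2^j(y-x)),$$
where $F_j(x,v)=\psi(v)\,2^jd(x,x+2^{-j}v)$. The preceding observation applies to the first term.

Since $d^2$ and its gradient vanish on the diagonal, each $v$-derivative of $4^jd^2(x,x+2^{-j}v)$ is bounded uniformly in $j$ and $x$. This function is also bounded away from zero on the support of $\psi$. The observation therefore applies uniformly to the $F_j$, and $\gamma_2(d)<\infty$. The two matrix metrics are Riemannian distances with smooth squares, so they satisfy the hypotheses.

**Item 3.** Let $H$ be an $N\times N$ Hadamard matrix. Let $x_a$ be the $a$th unit vector, and let $y_{a'}$ be $N^{-1/p}$ times the $a'$th column of $H$. Then $d(x_a,y_{a'})=c_N-c_N'H_{aa'}$, where $0\le c_N\le2$ and $c_N'\ge cN^{-1/p}$ for some $c>0$. By (1),
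$$\gamma_2(d)\ge cN^{1/2-1/p}-2\to\infty.$$

**Items 4–6.** Consider $F(u,v)=|\langle u,v\rangle|$ on the sphere $S^3$ with its uniform probability measure. A related computation appears in Ma and Stepanov (2024). By the Funk–Hecke formula, for odd $k$ the harmonics of degree $k-1$ form an eigenspace of dimension $k^2$, with eigenvalue
$$\frac2{\pi k}\int_0^\pi|\cos\theta|\sin\theta\sin(k\theta)\,d\theta=-\frac{4\sin(k\pi/2)}{\pi k(k^2-4)}.$$
The absolute eigenvalues, counted with multiplicity, have infinite sum. By (1), step approximations of the operator have trace norm at most $\gamma_2(F)$. Lower semicontinuity of the trace norm gives $\gamma_2(F)=\infty$.

For rotations represented by unit quaternions $u,v$, we have $\cos(d/2)=F(u,v)$. An entire function of a kernel with finite norm has finite norm, so item 4 follows.

For item 5, $\tau$ does not change on passing to the closure. The closure contains the matrices $uu^\top$, $u\in S^3$, and on these $d^2=2-2F$.

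For item 6, we first note that $F$ has infinite norm on every product neighborhood in $\mathbb R^4\times\mathbb R^4$ of a pair of nonzero orthogonal vectors. Otherwise, scaling and rotation would give finite norm near every orthogonal pair in $S^3\times S^3$. Near all other pairs, $F=\pm\langle u,v\rangle$. Compactness would then give $\gamma_2(F)<\infty$.

By scaling, take the disc to have radius two. Let $x^0=(1,\omega,\omega^2)$ with $\omega=e^{2\pi i/3}$, and let $y^0=e^{\pi i/3}x^0$. These triples form a regular hexagon and have exactly two optimal matchings, the identity and a cyclic shift $R$. For $(x,y)$ near $(x^0,y^0)$, therefore,
$$3d^2=\|x\|^2+\|y\|^2-\langle x,y+Ry\rangle-|\langle x,y-Ry\rangle|.$$
Restrict to the four-dimensional space of centered triples, on which $y\mapsto y-Ry$ is invertible. The vectors $x^0$ and $y^0-Ry^0$ are nonzero and orthogonal. So the last term has infinite norm, while the other terms have finite norm. Hence $\gamma_2(d)^2\ge\gamma_2(d^2)=\infty$. ∎

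## 3 Consistency under a Fixed Alternative

Let $k^*=\lfloor nr_0\rfloor$ with $b<r_0<1-b$. Suppose $X_t=X_t^{(1)}$ for $t\le k^*$ and $X_t=X_t^{(2)}$ for $t>k^*$, where each $\{X_t^{(i)}\}$ is stationary and ergodic with marginal law $P_i$. Define the energy
$$\mathcal E(P_1,P_2)=-\iint d(x,y)\,d(P_1-P_2)(x)\,d(P_1-P_2)(y).$$
Negative type means that $\mathcal E\ge0$. Strong negative type means that $\mathcal E>0$ whenever $P_1\ne P_2$ (Lyons, 2013).

**Theorem 4.** *Let $\mathcal X$ be bounded and separable, and let $c>0$. In the model above:*

*(i) If $\mathcal E(P_1,P_2)>0$, then $G_n\to\infty$ in probability.*

*(ii) If $\mathcal E(P_1,P_2)<0$, then $P(G_n>c)\to0$.*

*(iii) We have $P(G_n>c)\to1$ for every such alternative with $P_1\ne P_2$ if and only if $\mathcal X$ is of strong negative type. Necessity already holds for independent observations.*

**Remark 3.** Under the alternative, ZZS assume that $\phi(X_t)-\mathbb E\phi(X_t)$ is stationary, where $d(x,y)=\|\phi(x)-\phi(y)\|^2$. We use a different model because, in a complete space of strong negative type, their assumption forces $P_1$ and $P_2$ to be point masses.

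Indeed, the embedded supports would be translates of each other by some $\Delta\ne0$. Take $x,y$ in the first support, and let $x',y'$ be their translates. The laws $(\delta_x+\delta_{y'})/2$ and $(\delta_y+\delta_{x'})/2$ have the same embedded mean, so they coincide. Since $x\ne x'$, we get $x=y$.

## 4 Conclusion

For bounded separable spaces, the level and the power of the SS-SN test require different geometric conditions. Under the mixing conditions of ZZS, the pivotal limit holds for all nondegenerate series exactly when the space is uniformly traceable. Consistency against all fixed changes holds exactly when the space is of strong negative type.

Several questions remain. Our counterexamples are asymptotic and act along subsequences, so they do not measure size distortion in common finite-sample models. For a given space such as $SO(3)$, it would be useful to know which mixing rates restore the null limit. Unbounded spaces will require moment conditions on the factorization in Lemma 1.

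# Supplement

Appendix A proves Lemmas 1 and 2 and records three properties of the statistic. Appendices B, C and D prove Theorems 1, 2 and 4. We use the following classical results.

- **(F1)** If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then the maximal correlation between $\bigvee_j\mathcal A_j$ and $\bigvee_j\mathcal B_j$ is the supremum of the maximal correlations between $\mathcal A_j$ and $\mathcal B_j$ (Csáki and Fischer; see Bradley, 2005).
- **(F2)** The maximal correlation between two jointly Gaussian families is the supremum of the correlations between their linear combinations (Kolmogorov and Rozanov, 1960).
- **(F3)** If $Y,Y'$ are bounded, centered and $\mathcal H$-valued, with strong mixing coefficient $\alpha$ between them, then $|\mathbb E\langle Y,Y'\rangle|\le C\alpha\|Y\|_\infty\|Y'\|_\infty$ for an absolute constant $C$ (Dehling and Philipp, 1982).

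## A Auxiliary Results

**Proof of Lemma 1.** Constant vectors in (1) give $\tau\le\gamma_2(d)$.

Conversely, let $D$ be a distance matrix, let $u,v$ be unit vectors, and put $p_a=(u_a^2+v_a^2)/2$. Since $|u_a|,|v_a|\le\sqrt{2p_a}$,
$$\|\operatorname{diag}(u)D\operatorname{diag}(v)\|_*\le2\|\operatorname{diag}(\sqrt p)D\operatorname{diag}(\sqrt p)\|_*.$$
If $p_a=n_a/N$ with integers $n_a$, the last norm is $N^{-1}$ times the trace norm of the distance matrix in which point $a$ is repeated $n_a$ times. By continuity, it is at most $\tau$ for every $p$. Hence $\gamma_2(d)\le2\tau$.

Now suppose $\tau<\infty$, and let $\mathcal X_0$ be countable and dense. Factor $d$ on an increasing sequence of finite sets exhausting $\mathcal X_0$, using vectors of norm at most $\sqrt{2\tau}$. A diagonal subsequence of the joint Gram matrices converges. The limit gives bounded maps $f,g:\mathcal X_0\to\mathcal H$ that factor $d$.

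Project $f$ onto the closed span of $g(\mathcal X_0)$. Each function $\langle f(\cdot),g(y)\rangle$ is Lipschitz, so $f$ extends to a bounded weakly continuous map on $\mathcal X$. Then project $g$ onto the closed span of $f(\mathcal X)$ and extend it in the same way. The factorization is preserved at both steps. Weakly continuous maps into a separable Hilbert space are Borel. ∎

**Proof of Lemma 2.** By duality and (F3),
$$\|\mathbb E(Y_0\otimes Y_k)\|_*=\sup_{\|T\|\le1}\mathbb E\langle TY_0,Y_k\rangle\le C\alpha_{1,1}(k).$$
The right side is summable, which gives convergence in trace norm.

Let $S_n=\sum_{t=1}^nY_t$ and $\beta_n^4=\mathbb E\|S_n\|^4$. If $S'$ is the sum over a second block of length $n$, after a gap $k$, then
$$\mathbb E\|S_n\|^2\|S'\|^2\le\rho(k)\beta_n^4+Cn^2=:x.$$
Expansion and the Cauchy–Schwarz inequality give
$$\mathbb E\|S_n+S'\|^4\le2\beta_n^4+8\beta_n^2\sqrt x+6x\le3\beta_n^4+C'n^2$$
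for a fixed large $k$. Thus $\beta_{2n}\le3^{1/4}\beta_n+C''\sqrt n$. Since $3^{1/4}<\sqrt2$, iteration and binary expansion give $\beta_n=O(\sqrt n)$.

Trace norm convergence gives tightness at each fixed time. The fourth moment bound then gives tightness of the process, with continuous limits. Every limit has stationary increments, and these are independent by mixing. By uniform integrability, its value at time one has mean zero and covariance $Q$. It is therefore the stated Brownian motion. ∎

For even $n\ge2/b$, define
$$I=\lceil1/b\rceil,\qquad\lambda_i=n/2+im\quad(0\le i<I).$$
Note that $Im\ge n/2$.

**Lemma 3.**

*(a) If $C_n=A\Lambda_k+e$ and $|e(k)|+\|e\|_n\le R$ with $0<R<A$, then $G_n\ge A/R-1$.*

*(b) Suppose positive multiples of $C_n(m+\lfloor n'r\rfloor)$ converge uniformly in $r\in[0,1]$ to a continuous $z$ that is not a scalar multiple of a tent. Then $G_n\to\Psi(z)$, and $\Psi$ is continuous at $z$.*

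*(c) Let $\nu$ be a probability mass function on $\{0,\dots,L-1\}$. For $s\ne t$, replace $d(X_s,X_t)$ by a constant plus $\sum_i\nu(|t-s|-\lambda_i)$. The resulting $C_n$ differs from $(n'/2)\Lambda_{n/2}$ by at most $L$ everywhere.*

*Proof.* For (a), the numerator at $k$ is at least $A-R$. The denominator is $\|e-e(k)\Lambda_k\|_n\le R$.

For (b), the function $\|z-z(r)\Lambda^r\|_{L^2}$ is continuous and positive on $(0,1)$, and it tends to $\|z\|_{L^2}>0$ at both ends. It is thus bounded away from zero. Tents have uniformly bounded variation, so the discrete denominators converge to it uniformly. Both claims follow.

For (c), the score is $F(n+1-t)-F(t)$, where
$$F(t)=\sum_{s=1}^m\sum_i\nu(t-s-\lambda_i)=\sum_u\nu(u)\mathbf 1\{t>n/2+u\}.$$
The second equality holds because $s+im$ runs once through $\{1,\dots,Im\}$. The score is antisymmetric under $t\mapsto n+1-t$, so its average is zero. For $t\le n/2$ it lies in $[0,1]$, and it equals one except at fewer than $L$ indices. Summing gives the claim. ∎

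## B Proof of Theorem 1

### B.1 Uniformly traceable spaces

Take $f,g$ from Lemma 1. Then
$$C_n(k)=\Big\langle\sum_{s=n-m+1}^nf(X_s)-\sum_{s=1}^mf(X_s),\ \sum_{t=m+1}^k\{g(X_t)-\bar g\}\Big\rangle,$$
where $\bar g$ is the average over the middle block. Centering $f$ and $g$ does not change this expression.

Apply Lemma 2 to the centered pair $(f(X_t),g(X_t))$, and let $Q^f,Q^g$ be the diagonal blocks of the limiting covariance. Brownian increments over the three blocks are independent. Hence
$$n^{-1}C_n(m+\lfloor n'r\rfloor)\rightsquigarrow\sqrt{1-2b}\,\langle U,B^g(r)-rB^g(1)\rangle,$$
where $U\sim\mathcal N(0,2bQ^f)$ is independent of a Brownian motion $B^g$ with covariance $Q^g$.

Since $h(x,y)=\langle f(x)-\mathbb Ef,\,g(y)-\mathbb Eg\rangle$, the expression in (2) converges to $\operatorname{tr}(Q^fQ^g)$. Nondegeneracy thus implies that the Gaussian vector $(Q^g)^{1/2}U$ is almost surely nonzero. Given $U$, the limit is a positive multiple of a standard Brownian bridge. Lemma 3(b) and the extended continuous mapping theorem prove part (i).

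### B.2 Failure at one sample size

Assume $\tau(\mathcal X)=\infty$, and rescale so that $d\le1$. Call a series *simple* if it is strictly stationary, pairwise independent, finitely valued, and has $\rho(k)=0$ for some $k$.

**Lemma 4.** *Let $X$ be simple, let $\epsilon,w\in(0,1)$, and let $K>0$. For every sufficiently large even $n$, there is a simple series $W$, independent of $X$, with $\rho_W(1)\le\epsilon$ and the following property. If $X'$ is obtained by replacing each $X_t$ by $W_t$, independently with probability $w$, then $X'$ is simple and $P(G_n(X')>K)\ge1-\epsilon$.*

*Proof.* Put $\eta=\epsilon/4$, and define $\theta>0$ by $\sinh(2I\theta)=\epsilon/2$. Fix $o\in\mathcal X$. For points $x_1,\dots,x_N$ and a kernel $F$, write
$$F^\circ(a,a')=\tfrac14\{F(x_a,x_{a'})-F(x_a,o)-F(o,x_{a'})+F(o,o)\}.$$
The matrix $4d^\circ$ differs from the distance matrix by two matrices of rank at most one, each of trace norm at most $N$. We can therefore choose $N\ge2$ and the points so that
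$$\kappa=\frac{2w^2\theta\eta}{\pi}\,\{1-(1-1/N)^N\}^2\,\frac{\|d^\circ\|_*}{N}>\frac{12(K+1)}{\eta(1-2b)}.\tag{A-1}$$
Let $O$ be the symmetric orthogonal matrix obtained by replacing each eigenvalue of $d^\circ$ by its sign, with $+1$ for zero. Then $\sum_{a,a'}O_{aa'}d^\circ(a,a')=\|d^\circ\|_*$. None of these choices depends on $n$.

**Step 1: construction.** Give each $t\in\mathbb Z$ a label $a_t$, uniform on $\{1,\dots,N\}$, and a Bernoulli flag. All these marks are independent. Choose the flag probability so that $n/2-1$ sites contain at least one flag with probability $\eta$. For $c\in\mathbb Z$, put
$$\sigma_c=\eta-\mathbf 1\{\text{some site in }(c,c+n/2)\text{ is flagged}\}.$$
Then $|\sigma_c|\le1$ and $\mathbb E\sigma_c=0$. Define
$$J_c^-=\{s\in(c-N,c]:a_s\notin\{a_{s+1},\dots,a_c\}\},$$
$$J_c^+=\{t\in[c,c+N):a_t\notin\{a_c,\dots,a_{t-1}\}\}.$$
Let $\Gamma$ be the symmetric matrix indexed by $\mathbb Z$, with zero diagonal and
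$$\Gamma_{st}=\frac\theta N\,O_{a_sa_t}\sum_{i=0}^{I-1}\sum_{c\in\mathbb Z}\sigma_c\,\mathbf 1\{s\in J_c^-,\ t\in J^+_{c+\lambda_i}\},\qquad s<t.$$

The labels within each $J_c^\pm$ are distinct. So the block $(O_{a_sa_t})$ belonging to a given $(c,i)$ is a submatrix of $O$, and it has norm at most one. For finitely supported $u,v$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{s<t}u_s\Gamma_{st}v_t\Big|\le\frac\theta N\sum_{i,c}\|u\mathbf 1_{(c-N,c]}\|\,\|v\mathbf 1_{[c+\lambda_i,c+\lambda_i+N)}\|\le I\theta\|u\|\|v\|.$$
Thus $\|\Gamma\|\le2I\theta<1$ for every configuration of marks.

The operator norm is submultiplicative under entrywise products. Hence the entrywise sine of $\Gamma$ has norm at most $\sinh(2I\theta)=\epsilon/2$. Given the marks, there is therefore a centered Gaussian sequence $\{\xi_t\}$ with unit variances and covariances $\sin\Gamma_{st}$ for $s\ne t$. Set
$$W_t=\begin{cases}x_{a_t},&\xi_t>0,\\ o,&\xi_t\le0.\end{cases}$$
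The construction commutes with shifts, so $W$ is strictly stationary.

The sine inverts the Gaussian arcsine identity, as in Krivine (1979). This gives
$$\mathbb E(\operatorname{sgn}\xi_s\operatorname{sgn}\xi_t\mid\text{marks})=\frac2\pi\Gamma_{st},\qquad s\ne t.\tag{A-2}$$

**Step 2: dependence.** Averaging (A-2) over the flags gives zero. Given the labels, any two signs are therefore independent and uniform. Hence $W$ is pairwise independent.

The entry $\Gamma_{st}$ depends only on the marks in $[s,t]$. Let $\varphi$ and $\psi$ be square integrable functions of $(W_t)_{t\le0}$ and $(W_t)_{t\ge1}$. Their conditional means given the marks depend on disjoint sets of marks, so these means are independent. By (F2), their conditional correlation is at most $(\epsilon/2)/(1-\epsilon/2)\le\epsilon$. Consequently,
$$|\operatorname{Cov}(\varphi,\psi)|=|\mathbb E\operatorname{Cov}(\varphi,\psi\mid\text{marks})|\le\epsilon\sqrt{\operatorname{Var}\varphi\operatorname{Var}\psi},$$
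so $\rho_W(1)\le\epsilon$. Across a gap longer than $\lambda_{I-1}+2N$, the conditional covariance vanishes. Thus $W$ is simple, and so is $X'$.

**Step 3: the mean.** Let $E_0$ be the event that no site in $[1,n]$ is flagged. Three windows of $n/2-1$ sites cover $[1,n]$, so $P(E_0)\ge1-3\eta$. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for moments given $E_0$. On $E_0$, every $\sigma_c$ that enters $\Gamma_{st}$ with $s,t\in[1,n]$ equals $\eta$.

The marginal law $P'$ of $X_t'$ is unaffected by this conditioning and does not depend on $n$. By (A-2) and the pairwise independence of $X$, for $s\ne t$,
$$\mathbb E_0F(X_s',X_t')=\iint F\,dP'dP'+\frac{2w^2}\pi\,\mathbb E_0\{F^\circ(a_s,a_t)\Gamma_{st}\}.\tag{A-3}$$

Suppose $s=c-u$ and $t=c+\lambda_i+v$ with $0\le u,v<N$. Given $a_s$ and $a_t$, the event $\{s\in J_c^-,\,t\in J_{c+\lambda_i}^+\}$ has probability $(1-1/N)^{u+v}$. Also, $\mathbb E\{d^\circ(a_s,a_t)O_{a_sa_t}\}=\|d^\circ\|_*/N^2$. So for distinct $s,t\in[1,n]$, (A-3) gives
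$$\mathbb E_0d(X_s',X_t')=\iint d\,dP'dP'+\kappa\sum_i\nu(|t-s|-\lambda_i).$$
Here $\nu$ is the law of the sum of two independent variables with masses proportional to $(1-1/N)^u$ on $\{0,\dots,N-1\}$. Since $C_n$ is linear in the distances, Lemma 3(c) yields
$$\max_k|\mathbb E_0C_n(k)-A\Lambda_{n/2}(k)|\le2N\kappa,\qquad A=\kappa n'/2.\tag{A-4}$$

**Step 4: the variance.** We need a bound whose leading constant does not depend on $N$. Write
$$C_n(k)=\sum_{s,t}u_sv_t\,d(X_s',X_t'),\qquad|u_s|,|v_t|\le1,\quad\sum_su_s=\sum_tv_t=0.$$
We may replace $d$ by its centered version $h$ under $P'$. This has a finite expansion $h=\sum_r\mu_r\,e_r\otimes e_r$, where the $e_r$ are centered and orthonormal in $L^2(P')$ and $\sum_r\mu_r^2\le1$. Thus
$$C_n(k)=\sum_r\mu_rU_rV_r,\qquad U_r=\sum_su_se_r(X_s'),\quad V_r=\sum_tv_te_r(X_t').\tag{A-5}$$

Let $e$ be centered with unit norm in $L^2(P')$, and put $\tilde e(a)=\{e(x_a)-e(o)\}/2$. Then $w\,\mathbb E\tilde e(a_0)^2\le w\,\mathbb Ee(W_0)^2\le1$. By (A-3) and $\|\Gamma\|\le1$,
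$$\operatorname{Var}_0\Big(\sum_su_se(X_s')\Big)=\sum_su_s^2+\frac{2w^2}\pi\,\mathbb E_0\sum_{s,t}u_s\tilde e(a_s)\Gamma_{st}u_t\tilde e(a_t)\le2n.$$
The same bound holds with $v$ in place of $u$. So the covariance matrices $\Sigma_{UU},\Sigma_{VV},\Sigma_{UV}$ all have norm at most $2n$. With $M=\operatorname{diag}(\mu_r)$,
$$\operatorname{Var}_0C_n(k)=\operatorname{tr}(M\Sigma_{UU}M\Sigma_{VV})+\operatorname{tr}(M\Sigma_{UV}M\Sigma_{UV})+\sum_{r,r'}\mu_r\mu_{r'}\operatorname{cum}_0(U_r,V_r,U_{r'},V_{r'}).$$
Each trace is at most $4n^2$.

To bound the cumulants, choose $R_0\ge2N$ with $\rho_X(R_0)=0$. Join $s,t\in[1,n]$ by an edge if $|s-t|\le R_0$, or if $|s-t|-\lambda_i\in[0,2N)$ for some $i$. The degrees of this graph are bounded independently of $n$.

Given $E_0$, two disjoint sets of sites with no edge between them carry independent observations. Indeed, their Gaussian variables are conditionally independent. On $E_0$, the conditional law of $W$ on each set depends only on labels at distance less than $N$ from that set, and these two collections of labels are disjoint. The values of $X$ and the replacement indicators on the two sets are also independent.

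A joint cumulant of four observations therefore vanishes unless its indices form a connected set. There are $O(n)$ such quadruples. Hence $\operatorname{Var}_0C_n(k)\le8n^2+O(n)$ uniformly in $k$, with an implied constant that does not depend on $n$.

**Step 5: rejection.** Put $e=C_n-A\Lambda_{n/2}$. By (A-4) and Step 4, $\max_k\mathbb E_0e(k)^2\le9n^2$ for large $n$. By Markov's inequality, $|e(n/2)|+\|e\|_n\le6n/\eta$ with conditional probability at least $1-\eta$. On this event, Lemma 3(a) and (A-1) give
$$G_n\ge\frac{\kappa\eta(1-2b)}{12}-1>K.$$
The unconditional probability is at least $1-4\eta=1-\epsilon$. ∎

### B.3 Failure along a subsequence

Let $X^0$ be i.i.d. and uniform on two points, and put $n_0=1$. Given $X^{j-1}$ and $n_{j-1}$, apply Lemma 4 with
$$\epsilon_j=2^{-j}\epsilon,\qquad w_j=2^{-j}/n_{j-1},\qquad K=j.$$
Use fresh independent randomness and choose $n_j>n_{j-1}$. This gives series $W^j$ and $X^j$.

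Since $\sum_jw_j<\infty$, each $X_t^j$ is almost surely eventually constant in $j$. The limit $X$ is strictly stationary and pairwise independent, so $\alpha_{1,1}\equiv0$. Its marginal is not a point mass because $\prod_j(1-w_j)>0$. Hence $X$ is nondegenerate.

Each $X_t$ is a function of $X_t^0$, the variables $W_t^j$, and the replacement indicators at time $t$. By (F1), $\rho_X(k)\le\sup_j\rho_{W^j}(k)$. The $j$th term is at most $2^{-j}\epsilon$ and vanishes for large $k$. Therefore $\rho_X(1)\le\epsilon$ and $\rho_X(k)\to0$.

Finally, $X$ and $X^j$ differ somewhere in $[1,n_j]$ with probability at most $n_j\sum_{i>j}w_i\le2^{-j}$. Thus $P(G_{n_j}(X)>j)\ge1-2^{1-j}$, which proves part (ii). ∎

## C Proof of Theorem 2

We may assume $r_k\le5^{-k}$.

**One factor.** Take a large even $n$ and a prime $p$. Put $L=\lceil\sqrt n\rceil\le m$ and
$$\mathcal L=\{\lambda_i+u:0\le i<I,\ 0\le u<L\}.$$
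For each $t\in\mathbb Z$ and $\lambda\in\mathcal L$, independently draw a uniform incident point–line pair $(y_{t,\lambda},l_{t+\lambda,\lambda})$ in the projective plane over $\mathbb F_p$. Let $W_t=(y_{t,\lambda},l_{t,\lambda})_{\lambda\in\mathcal L}$. This series is strictly stationary and finitely valued.

The incidence matrix $B$ has row and column sums $p+1$ and satisfies $BB^\top=p\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. So the maximal correlation within a pair is $\sqrt p/(p+1)$. By (F1), $\rho_W(k)\le p^{-1/2}$ for all $k$, and $\rho_W(k)=0$ for $k>\max\mathcal L$.

Call two distinct states *linked* if, for some $\lambda$, the $\lambda$th point of one lies on the $\lambda$th line of the other. Give linked states distance two and other distinct states distance one. This is a metric.

Unless $t=s+\lambda$, the point $y_{s,\lambda}$ and the line $l_{t,\lambda}$ are independent, and they are incident with probability at most $1/p$. Also, $P(W_s=W_t)\le1/p$ for $s\ne t$. So for fixed $n$, with probability tending to one as $p\to\infty$,
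$$d(W_s,W_t)=1+\mathbf 1\{|t-s|\in\mathcal L\}\quad\text{for all distinct }s,t\in[1,n].\tag{A-6}$$
On this event, Lemma 3(c) with uniform $\nu$ shows that $C_n$ is within $L^2\le4n$ of $(Ln'/2)\Lambda_{n/2}$.

**The product.** Take independent factors $(\mathcal X_j,d_j,W^j)$, with parameters $(n_j,p_j)$ to be chosen recursively. Put $n_0=1$ and $w_j=2^{-j}n_{j-1}^{-2}$. Define
$$\mathcal X=\prod_j\mathcal X_j,\qquad d=\sum_jw_jd_j,\qquad X_t=(W_t^j)_{j\ge1}.$$
This space is compact. Since $C_n$ is linear in $d$, we can treat the factors separately at $n=n_j$.

- The factors before $j$ are finitely valued and finitely dependent. In an expansion of the form (A-5), each sum has fourth moment $O(n^2)$. Their contribution to $C_n(k)$ thus has second moment at most $c_j^2n^2$, where $c_j$ depends only on those factors.
- The factors after $j$ contribute at most $2n_j^2\sum_{i>j}w_i\le2$ in absolute value.
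- On (A-6), factor $j$ contributes $A\Lambda_{n/2}$ up to an error of $4n$, where $A\ge w_j(1-2b)n^{3/2}/2$.

Choose an even $n_j>n_{j-1}$, large enough for the construction above, such that
$$\frac{w_j(1-2b)\sqrt{n_j}}{2(2jc_j+12)}-1>\max(K_{n_j},0).$$
This is possible because $K_n=o(\sqrt n)$. Then choose $p_j$ so that (A-6) has probability at least $1-1/j$ and $p_j^{-1/2}\le\min_{k\le\max\mathcal L}r_k$.

By Markov's inequality, the remainder $e=C_n-A\Lambda_{n/2}$ satisfies $|e(n/2)|+\|e\|_n\le(2jc_j+12)n$ with probability at least $1-2/j$. Lemma 3(a) gives $P(G_{n_j}>K_{n_j})\ge1-2/j$.

By (F1), $\rho_X(k)\le r_k$. Assumption 1 follows because $\alpha_{1,1}(k)\le\rho_X(k)$.

Finally, $\sum_k\rho_X(k)\le1/4$, so $\operatorname{Var}\{\sum_{t=1}^n\varphi(X_t)\}\ge(n/2)\operatorname{Var}\varphi(X_0)$ for every square integrable $\varphi$. Apply this to each argument of $h$ in turn. The expression in (2) is then at least $\frac14\iint h^2\,dP_0\,dP_0>0$, so $X$ is nondegenerate. ∎

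## D Proof of Theorem 4

By the ergodic theorem and separability, the empirical law on any window $(nr,nr']$ inside one regime converges weakly, almost surely, to the marginal of that regime. The metric is bounded and continuous, and the increments of $C_n/n^2$ are $O(1/n)$. Hence, almost surely,
$$\max_k\big|n^{-2}C_n(k)-c_0\,\mathcal E(P_1,P_2)\Lambda_{k^*}(k)\big|\to0,\qquad c_0=\frac{b(r_0-b)(1-b-r_0)}{1-2b}.$$
Part (i) follows from Lemma 3(a).

If $\mathcal E<0$, all positive values of $C_n$ are $o(n^2)$, while $\|C_n\|_n/n^2$ has a positive limit. Wherever $C_n(k)>0$, the denominator is at least $\|C_n\|_n-C_n(k)$. So $\max(G_n,0)\to0$, which proves (ii).

Sufficiency in (iii) follows from (i). If $\mathcal X$ is not of negative type, necessity follows from (ii). It remains to treat a space of negative type with $P_1\ne P_2$ and $\mathcal E(P_1,P_2)=0$. Replace $P_i$ by $\frac23P_i+\frac13P_{3-i}$. The new laws are distinct, have zero energy, and are not point masses.

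Take independent observations, and write $d(x,y)=\|\phi(x)-\phi(y)\|^2$. The two embedded laws have the same mean and nonzero covariance operators $Q_1,Q_2$. With the weights of Step 4,
$$C_n(k)=-2\Big\langle\sum_su_s\phi(X_s),\ \sum_tv_t\phi(X_t)\Big\rangle.$$
Apply Lemma 2 to each regime. The first argument, divided by $\sqrt n$, converges to $U\sim\mathcal N(0,b(Q_1+Q_2))$, independently of the middle block. Since $\operatorname{tr}\{Q_i(Q_1+Q_2)\}>0$, we have $\langle Q_iU,U\rangle>0$ almost surely for $i=1,2$.

Given $U$, the limit $z$ of $C_n/n$ has the form $B(r)-rB(1)$, where $B$ is a Brownian motion with positive, piecewise constant variance rate. Almost surely, $z$ is not a multiple of a tent, so $G_n\to\Psi(z)$ in distribution.

The law of $z$ has full support among continuous functions vanishing at both ends. By Lemma 3(b), $\Psi$ is continuous at the function $r\mapsto r^2-r$, where its value is zero. Therefore
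$$\liminf_nP(G_n<c)\ge P(\Psi(z)<c)>0,$$
and the test is not consistent against this alternative. ∎
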